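# Learning the Kalman Filter from $\tilde{\mathcal O}(\epsilon^{-1})$ Cost Evaluations by Receding-Horizon Policy Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We develop the receding-horizon Newton (RHN) algorithm, a model-free policy search method that learns the Kalman filter (KF) to parameter accuracy $\epsilon$ from $\tilde{\mathcal O}(\epsilon^{-1})$ noisy cost evaluations. The earlier bound of Zhang, Mowlavi, Benosman and Başar is $\tilde{\mathcal O}(\epsilon^{-2})$, and it requires pairs of evaluations that share their noise. RHN takes one evaluation per trajectory, needs no initial filter, and applies to all detectable systems, including unstable ones. Its rollouts are longer, but the total simulated time remains $\tilde{\mathcal O}(\epsilon^{-2})$. We prove that both exponents are optimal for one-point queries of polynomial size. The learned filter also has nearly optimal mean-square error over $\Omega(\epsilon^{-1})$ time steps. For an unstable system, parameter accuracy alone controls only $\mathcal O(\log\epsilon^{-1})$ steps.

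## 1 Introduction

Policy search designs a controller or an estimator from simulated costs, without fitting a model. Its theory is most developed for the linear-quadratic regulator (LQR), where global convergence [3] was followed by a series of sample complexity bounds; see [4, 5]. Rates of order $\epsilon^{-1}$ in those works refer to the cost gap, which is quadratic in the distance between policies. In this paper, $\epsilon$ is the distance itself.

Less is known for Kalman filtering, where the policy is a dynamical system. Umberenger et al. [6] proved global convergence of a regularized gradient method for stable systems, using exact oracles and an informative initial filter. Talebi et al. [7] learn the gain when the system matrices are known. Online methods such as [8] observe the signals themselves rather than a scalar cost.

The closest work is the receding-horizon policy gradient (RHPG) algorithm of [1, 2]. Its main guarantee is an $\epsilon$-accurate filter after $\tilde{\mathcal O}(\epsilon^{-2})$ two-point evaluations, and we know of no better rate for this problem. For the LQR version of RHPG, Neshaei Moghaddam et al. [9] corrected the error propagation and obtained $\tilde{\mathcal O}(\epsilon^{-2})$ with one-point feedback. The step they corrected also appears in [1, Appendix B]. We compare against the rate stated in [1] and use none of its estimates.

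This work halves the exponent and shows that it cannot be lowered further with one-point queries of polynomial size.

| | RHPG [1] | RHN (Theorem 1) | Lower bound (Theorem 3) |
|---|---|---|---|
| Cost evaluations | $\tilde{\mathcal O}(\epsilon^{-2})$, two-point | $\tilde{\mathcal O}(\epsilon^{-1})$, one-point | $\tilde\Omega(\epsilon^{-1})$, one-point |
| Simulated time steps | $\tilde{\mathcal O}(\epsilon^{-2})$ | $\tilde{\mathcal O}(\epsilon^{-2})$ | $\Omega(\epsilon^{-2})$ |
| Injected noise | always | only if the KF is uncontrollable | allowed |

A long rollout can average out noise. For an unstable system, however, it does so only if the filter already cancels the growing modes to exponential precision. RHN acquires this precision by extending the horizon one step at a time, at the price of $\tilde{\mathcal O}(1)$ evaluations per step. At horizon $N$, another $\tilde{\mathcal O}(N)$ evaluations yield accuracy $1/N$. The lower bound shows that this price of extending the horizon cannot be avoided.

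Several ingredients have precedents. Our first phase and the noise injection are adapted from [1]. Following a minimizer while a time window grows is the idea of quasi-static data assimilation [10]. Measuring progress in the Hessian norm comes from interior-point methods [11], and Hessian-adapted probing is used in quadratic bandits [12]. That explosive parameters can be estimated to exponential precision goes back to White [13]. Our contributions are the landscape bounds that hold uniformly in the horizon, the construction of low-noise search directions, and the lower bound.

Sec. 2 formulates the problem. Sec. 3 presents RHN and the main theorem, Sec. 4 analyzes the landscape and the convergence, and Sec. 5 gives the lower bounds. Sec. 6 concludes. The proofs are in the appendix.

### 1.1 Notations

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm, and $\rho(\cdot)$ for the spectral radius. For a random vector, $\|S\|_2^2=\mathbb E|S|^2$. A finite random sequence is identified with its stacked vector. The letter $K$ denotes constants that depend only on the system and may change between occurrences. The relation $a\asymp b$ means $a/K\le b\le Ka$. Filters are identified with vectors in $\mathbb R^d$, where $d=n(n+m)$, and $b_1,\dots,b_d$ is the standard basis.

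## 2 Preliminaries

### 2.1 Infinite-Horizon Kalman Filtering

The unknown system is
$$x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t,$$
with $x_t\in\mathbb R^n$ and $y_t\in\mathbb R^m$. The variables $x_0\sim\mathcal N(\bar x_0,X_0)$, $w_t\sim\mathcal N(0,W)$ and $v_t\sim\mathcal N(0,V)$ are independent. We assume that $X_0,W,V\succ0$ and that $(C,A)$ is detectable.

A filter $\pi=[F\ B]$ generates $\hat x_{t+1}=F\hat x_t+By_t$ from $\hat x_0=\bar x_0$. The target is the KF
$$\pi^*=[F^*\ L^*],\qquad L^*=A\Sigma^*C^\top(V+C\Sigma^*C^\top)^{-1},\qquad F^*=A-L^*C,$$
where $\Sigma^*\succ0$ is the fixed point of
$$\mathcal R(\Sigma)=A\Sigma A^\top-A\Sigma C^\top(V+C\Sigma C^\top)^{-1}C\Sigma A^\top+W.$$

### 2.2 Finite-Horizon Kalman Filtering and the Simulation Oracle

Let $\Sigma_0=X_0$ and $\Sigma_{t+1}=\mathcal R(\Sigma_t)$. Replacing $\Sigma^*$ by $\Sigma_t$ defines the time-varying KF $\pi_t^\circ$. Its estimate is $\hat x_t^\circ=\mathbb E[x_t\mid y_0,\dots,y_{t-1}]$, with error covariance $\Sigma_t$. We use two classical facts [14, Ch. 14]: $\rho(F^*)<1$, and $(\Sigma_t,\pi_t^\circ)$ converges geometrically to $(\Sigma^*,\pi^*)$.

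A *query* consists of a length $h$, filters $\pi_0,\dots,\pi_{h-1}$, and a level $\sigma\ge0$. The simulator draws a fresh trajectory, applies $\pi_t$ at time $t$, and returns only
$$\hat J=\sum_{t=0}^h|x_t-\hat x_t|^2 .$$
As in [1], an independent $\theta\sim\mathcal N(0,\sigma^2I)$ is added to both $x_{h-1}$ and $\hat x_{h-1}$. This is the one-point version of the oracle in [1]. Our queries of length $h$ use a level $\sigma_h$.

**Assumption 1.** Either (a) $(A,L^*)$ is controllable and $\sigma_h=0$, or (b) $\sigma_h=h$.

Option (b) places no condition on the system. Option (a) uses no injection, and its condition is the discrete-time form of [6, Assumption 2.4].

If $A$ is invertible and $(C,A)$ is observable, this condition holds for almost every $W$. Indeed, it is then equivalent to controllability of $(A,\Sigma^*C^\top)$. The symmetric matrices $\Sigma$ violating this form an algebraic set. The set is proper, because some invertible symmetric $\Sigma$ satisfies $A\Sigma=\Sigma A^\top$ [15]. Finally, the Riccati equation expresses $W$ as a smooth function of $\Sigma^*$, and such a function maps null sets to null sets.

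For a time-invariant filter $\pi$, we put $\hat f_h(\pi)=\hat J/h$ and $f_h(\pi)=\mathbb E\hat f_h(\pi)$. The function $f_h$ is a polynomial.

## 3 Receding-Horizon Newton

### 3.1 Long Rollouts and Instability

The estimation error $e_t=x_t-\hat x_t$ obeys
$$e_{t+1}=Fe_t+(A-F-BC)x_t+w_t-Bv_t. \tag{1}$$
Take the scalar system with $A=2$ and the filter $[F^*+\epsilon\ \ L^*]$. Its error contains a term of size $\epsilon2^t$, which dominates after about $\log_2\epsilon^{-1}$ steps. Euclidean accuracy therefore does not make long rollouts usable. RHN instead maintains a matrix $\hat H$ that records how accurate each direction must be at the current horizon.

### 3.2 Algorithm Design

The inputs are an integer tuning constant $\kappa$, a final horizon $N\ge\kappa^3$, and a failure probability $\delta$. Set
$$M_0=\lceil e^{\kappa^3}\rceil,\quad \ell=\lceil8\log(36d^2N/\delta)\rceil,\quad \ell'=\lceil8\log(2d/\delta)\rceil,\quad k=\lceil2\log_2N\rceil .$$

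**Stencil$(\phi,r,M)$.** Estimate each required value of $\phi$ by $\hat\phi$, the median of $\ell$ averages of $M$ fresh evaluations. Return
$$\hat g_i=\frac{\hat\phi(rb_i)-\hat\phi(-rb_i)}{2r},\qquad \hat G_{ij}=\hat G_{ji}=\frac1{4r^2}\sum_{s,s'=\pm1}ss'\,\hat\phi(srb_i+s'rb_j).$$

**Newton$(h,r,M)$.** Given the current pair $(\pi,\hat H)$, call Stencil$(\phi,r,M)$ on $\phi(\xi)=f_h(\pi+\hat H^{-1/2}\xi)$. Then update
$$(\pi,\hat H)\leftarrow\big(\pi-\hat H^{-1/2}\hat G^{-1}\hat g,\ \ \hat H^{1/2}\hat G\hat H^{1/2}\big).$$

The last step needs a derivative estimate with very small bias. Let $\vartheta_1<\dots<\vartheta_{2k}$ be the first $2k$ positive zeros of $\cos k\vartheta$, and put
$$s_j=\sin\vartheta_j,\qquad c_j=\frac{(-1)^{j+1}}{4k\sin^2(\vartheta_j/2)}.$$
The interpolation formula of M. Riesz [16], applied to $p(\sin\vartheta)$, gives
$$p'(0)=\sum_jc_jp(s_j)\quad\text{whenever }\deg p\le k,\qquad \sum_j|c_j|=k. \tag{2}$$

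**Algorithm 1 (RHN).**

1. *Phase I: global search.* For $t=0,\dots,\kappa^2-1$:
   - Let $\phi(\xi)$ be the expected answer to the query $(\pi_0,\dots,\pi_{t-1},\xi)$, and call Stencil$(\phi,1,M_0)$.
   - Let $\pi_t$ minimize $\langle\hat g,\xi\rangle+\frac12\langle\xi,\hat G\xi\rangle$ over $|\xi|\le\kappa$.
2. *Phase II: horizon extension.*
   - Set $(\pi,\hat H)=(\pi_{\kappa^2-1},I)$ and call Newton$(\kappa,e^{-\kappa^2},M_0)$.
   - For $h=\kappa+1,\dots,N$, call Newton$(h,h^{-1/4},\kappa)$.
3. *Phase III: refinement.*
   - Call Newton$(N,N^{-1/4},N)$ twice.
   - For $i=1,\dots,d$, put $u_i=\hat H^{-1}b_i$. Let $D_i$ be the median of $\ell'$ independent copies of $\kappa\sum_jc_j\bar f_j$, where $\bar f_j$ averages $\lceil kN|c_j|\rceil$ evaluations of $\hat f_N(\pi+s_ju_i/\kappa)$.
   - Return $\hat\pi=\pi-(I+\hat H/N)^{-1}D$.

The algorithm aborts if a Newton call produces a $\hat G$ that is not positive definite, or if it is about to query a filter of norm above $\kappa$.

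### 3.3 Global Guarantee

**Theorem 1.** *Under Assumption 1, there is a $\kappa_0$, depending only on the system, with the following property. Fix any integer $\kappa\ge\kappa_0$. For $\epsilon,\delta\in(0,\frac12)$, let $N=\lceil\kappa^3/\epsilon\rceil$. Then RHN makes*
$$\mathcal O\big(\epsilon^{-1}\log^2(\epsilon^{-1})\log(\delta^{-1})\big)$$
*one-point queries, each of length at most $N$, where the implied constant depends only on $\kappa$ and $d$. With probability at least $1-\delta$, its output $\hat\pi=[\hat F\ \hat B]$ satisfies*
$$|\hat\pi-\pi^*|\le\epsilon,\qquad\rho(\hat F)<1,\qquad\frac1N\sum_{t=0}^N\big(\mathbb E|x_t-\hat x_t|^2-\operatorname{Tr}\Sigma_t\big)\le\epsilon .$$
*The expectation refers to a fresh trajectory without injection, filtered by $\hat\pi$.*

The proof is in Appendix B. Knowledge of $\kappa_0$ is unnecessary for small $\epsilon$. By the query count (B.4), the choice $\kappa=\lceil\log\log\epsilon^{-1}\rceil$ still uses $\tilde{\mathcal O}(\epsilon^{-1})$ queries, and it eventually exceeds $\kappa_0$.

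## 4 Optimization Landscape, Convergence, and Sample Complexity

Run $\pi^*$ on a rollout of length $h$. Denote its estimate by $\hat x_t^*$ and its error by $e_t^*$, and let $z_t=(\hat x_t^*,y_t)$. For a sequence $S_0,\dots,S_{h-1}$, let $\mathcal G_FS$ be the solution $g$ of $g_{t+1}=Fg_t+S_t$ with $g_0=0$.

Let $\Pi_+$ be the spectral projector of $A$ for the eigenvalues of modulus at least one. Put $\Pi=\Pi_+$ under option (a) and $\Pi=I$ under option (b). For a direction $u=[u_F\ u_B]$, set $\Lambda_u=u_F+u_BC$ and define
$$\|u\|_h^2=\langle u,H_hu\rangle=\frac2h\|\mathcal G_{F^*}(uz)\|_2^2,\qquad [u]_h^2=\frac1h\sum_{t<h}\mathbb E|\Lambda_u\Pi x_t|^2 .$$
The symmetric matrix $H_h$ is the Gauss–Newton matrix at $\pi^*$. The seminorm $[u]_h$ measures the part of a perturbation whose cost need not average out over time.

**Theorem 2.** *There are constants $K,r_0>0$ such that the following hold for all $h\ge2n$, all $u$, and all real $\Delta$ with $\|\Delta\|_h\le r_0$.*

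1. *$\|u\|_h\asymp|u|+[u]_h$, $\ \|u\|_{h+1}\asymp\|u\|_h$, and $\|u\|_h\le K^h|u|$.*
2. *$|f_h|\le K$ on the complex $\|\cdot\|_h$-ball of radius $2r_0$ around $\pi^*$. The third and fourth derivatives of $f_h$ at $\pi^*+\Delta$ are bounded by $K$ with respect to $\|\cdot\|_h$.*
3. *The gradient and the Hessian satisfy*
$$|\langle\nabla f_h(\pi^*),u\rangle|\le K\big(h^{-1}|u|+h^{-1/2}[u]_h\big),$$
$$\|H_h^{-1/2}\nabla^2f_h(\pi^*+\Delta)H_h^{-1/2}-I\|\le K\big(h^{-1/2}+\|\Delta\|_h\big).$$
4. *The standard deviation of $\hat f_h(\pi^*+\Delta)$ is at most $K(h^{-1/2}+[\Delta]_h^2)$.*
5. *If $|b|=1$, then $\|H_h^{-1}b\|_h\le K$ and $[H_h^{-1}b]_h\le Kh^{-1/2}$.*

We prove Theorem 2 in Appendix A. Although $H_h$ can be exponentially ill-conditioned, items 1–3 show that consecutive horizons pose well-conditioned problems in comparable norms. Items 4 and 5 explain Phase III: along a column of $H_h^{-1}$, a probe of constant size has noise of only $\mathcal O(h^{-1/2})$.

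Every median in RHN is taken over conditionally i.i.d. copies of some random variable. Let $\mathcal E$ be the event that each median lies within two standard deviations of that variable's mean. The next three statements hold on $\mathcal E$ for all sufficiently large $\kappa$, with constants independent of $\kappa$, $N$ and $\delta$.

**Proposition 1.** *Phase I ends with $\|\pi_{\kappa^2-1}-\pi^*\|_\kappa\le\kappa^{-1/2}$.*

**Proposition 2.** *After the call at horizon $h$ in Phase II,*
$$\|\pi-\pi^*\|_h\le K(\kappa h)^{-1/4},\qquad \tfrac12H_h\preceq\hat H\preceq2H_h .$$

**Proposition 3.** *Phase III returns $\hat\pi$ with $|\hat\pi-\pi^*|\le K\kappa/N$ and $\|\hat\pi-\pi^*\|_N\le K\kappa/\sqrt N$.*

Appendix B proves these propositions and combines them into Theorem 1.

## 5 Lower Bounds: Estimation of a Scalar Unstable System

Consider the family
$$n=m=1,\qquad C=W=X_0=\bar x_0=1,\qquad A=a\in[2,3],\qquad V\in[1,2]. \tag{3}$$
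Its members satisfy the assumptions of [1] and the condition in Assumption 1(a).

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds. Let $\epsilon\le1/200$. Suppose an adaptive, randomized algorithm returns $\hat\pi$ with $|\hat\pi-\pi^*|\le\epsilon$, with probability at least $0.9$, on every system in (3).*

1. *If it simulates at most $T$ time steps in total, then $T\ge c\,\epsilon^{-2}$, even if it observes entire trajectories.*
2. *If it makes at most $Q$ one-point queries, all with $h,\sigma,|F_t|,|B_t|\le R$ for some $R\ge3$, then*
$$Q\ge\frac{c}{\epsilon\sqrt{\log R}} .$$

The proof is in Appendix C. Item 1 is a standard testing argument. For item 2, we show that a query reveals only $\mathcal O(\log R)$ bits about $a$. As a result, the uncancelled growing mode hides all but $\mathcal O(Q\log R)$ noise coordinates of each rollout, however long the rollout is.

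The norms and decay rates behind our constants are bounded uniformly on (3), so one $\kappa$ serves the whole family. RHN is then admissible with $R=N$, and it attains both lower bounds up to logarithmic factors.

Instability is essential for item 2. If $\rho(A)<1$, then (A.2) below and Theorem 2(1) give $\|u\|_h^2\asymp|u|^2+\sigma_h^2|\Lambda_u|^2/h$. Hence $\|u\|_{2h}\asymp\|u\|_h$, and the proof of Proposition 2 allows the horizon to be doubled at each call. Stopping once $h\ge\epsilon^{-4}$ gives accuracy $\epsilon$ from polylogarithmically many queries.

## 6 Conclusion

We have reduced the number of cost evaluations needed to learn the KF from $\tilde{\mathcal O}(\epsilon^{-2})$ to $\tilde{\mathcal O}(\epsilon^{-1})$. The new bound uses weaker feedback and the same order of simulated time, and it is optimal up to logarithms for one-point queries of polynomial size.

Our results concern the dependence on $\epsilon$, and they have limitations. We have not tracked the system constants, and the $\epsilon$-independent cost of Phase I is bounded crudely. Option (b) uses an injection that grows with the horizon. As in [1], arithmetic is exact; for unstable systems an implementation would need on the order of $N$ digits. It remains open whether the query lower bound extends to two-point feedback.

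## Appendix A: Proof of Theorem 2

Fix $\gamma_0<\gamma<1$, with $\gamma_0$ larger than $\rho(F^*)$ and the moduli of the stable eigenvalues of $A$. For all complex $F$ in a fixed neighborhood of $F^*$, we have $\|F^j\|\le K\gamma_0^j$. For such $F$,
$$\|\mathcal G_FS\|_2\asymp\|S\|_2 .$$
The upper bound is Young's convolution inequality. The lower bound follows from $S_t=g_{t+1}-Fg_t$.

Let $\omega_0=(x_0,\bar x_0,v_0)$, and let $\omega_s=(w_{s-1},v_s)$ for $s\ge1$. These vectors have bounded second moments, and they are orthogonal in $L^2$ to each other and to $\theta$. Call a process *$\tau$-fading* if
$$S_t=\sum_{s\le t}S_{t,s}\omega_s\quad\text{with}\quad\|S_{t,s}\|\le\tau\gamma^{t-s}.$$
For such a process, the Schur test gives $\|\mathbb ESS^\top\|\le K\tau^2$, and in particular $\|S_t\|_2\le K\tau$. Since $\gamma_0<\gamma$, the process $\mathcal G_FS$ is $K\tau$-fading.

By (1), $e^*$ does not involve $\theta$ and is $K$-fading. The process $(I-\Pi)x$ is also $K$-fading under either option. Consequently,
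$$uz_t=\Lambda_u\Pi x_t+u\zeta_t,\qquad \zeta_t=\begin{bmatrix}I\\C\end{bmatrix}(I-\Pi)x_t+\begin{bmatrix}-e_t^*\\v_t\end{bmatrix}, \tag{A.1}$$
where $\zeta$ is $K$-fading. Put $a_j=|\Lambda_u\Pi A^j|$. Since $X_0,W\succ0$,
$$h[u]_h^2\asymp\sum_{j<h}(h-j)a_j^2+\sigma_h^2a_0^2. \tag{A.2}$$

**Item 1.** In $uz_t$, the coefficient of $v_t$ is $u_B$, and the coefficient of $v_{t-1-j}$ is $u_F(F^*)^jL^*$. Under option (a), the pair $(F^*,L^*)$ is controllable, so $\mathbb E|uz_t|^2\ge|u|^2/K$ for $t\ge n$. Under option (b), $\theta$ contributes $h^2|\Lambda_u|^2$ to $\mathbb E|uz_{h-1}|^2$, and $|u|\le K(|\Lambda_u|+|u_B|)$.

In both cases $|u|\le Kh^{-1/2}\|uz\|_2\asymp\|u\|_h$. Together with (A.1) and the triangle inequality, this proves the first claim. The other two follow from (A.2) and $a_{j+1}\le\|A\|a_j$.

**Item 2.** Choose $r_0$ so small that $\|\Delta\|_h\le2r_0$ places $F=F^*+\Delta_F$ in the neighborhood above. The filter $\pi^*+\Delta$ has error $e^*-g$, where
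$$g=\hat x-\hat x^*=\mathcal G_F(\Delta z),\qquad\|g\|_2\le K\sqrt h\,\|\Delta\|_h . \tag{A.3}$$
This bound also holds for complex $\Delta$. Hence the polynomial $f_h(\pi^*+\Delta)=h^{-1}\mathbb E(e^*-g)^\top(e^*-g)$ is bounded by $K$ on the complex ball. Cauchy's estimates then bound its derivatives on the ball of radius $r_0$.

**Item 3.** Let $\bar e_t=\mathbb E[e_t^*\mid y_0,\dots,y_{t-1},\theta]$. This equals $\hat x_t^\circ-\hat x_t^*$ computed without injection. So $\mathbb E|\bar e_t|^2=\mathbb E|e_t^*|^2-\operatorname{Tr}\Sigma_t$. Both terms converge geometrically to $\operatorname{Tr}\Sigma^*$, which gives $\sum_t\|\bar e_t\|_2\le K$.

Since $g_t$ is a function of the conditioning variables,
$$f_h(\pi^*+\Delta)=f_h(\pi^*)-\tfrac2h\,\mathbb E\,\bar e^\top g+\tfrac1h\,\mathbb E\,g^\top g .$$
At $\Delta=0$, the last term has zero gradient and Hessian $H_h$. By (A.3), the middle term is at most $Kh^{-1/2}$ in modulus on the complex ball. Cauchy's estimates give the same bound for its Hessian at $0$. The Hessian claim now follows from the bound on the third derivative.

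For the gradient, $\langle\nabla f_h(\pi^*),u\rangle=-\frac2h\mathbb E\,\bar e^\top\mathcal G_{F^*}(uz)$. By (A.1), each time component of $\mathcal G_{F^*}(uz)$ has $L^2$ norm at most $K(|u|+\sqrt h\,[u]_h)$. Summing against $\|\bar e_t\|_2$ proves the claim.

**Item 4.** A Gaussian vector $e$ with mean $\bar m$ and covariance $\Gamma$ satisfies
$$\operatorname{Var}|e|^2=2|\Gamma|^2+4\bar m^\top\Gamma\bar m\le2\,|\mathbb Eee^\top|^2. \tag{A.4}$$
By (A.1) and (A.3), the error is $e=S-X$. Here $S=e^*-\mathcal G_F(\Delta\zeta)$ is $K$-fading, and $X=\mathcal G_F(\Lambda_\Delta\Pi x)$. From $\mathbb Eee^\top\preceq2\mathbb ESS^\top+2\mathbb EXX^\top$ we get
$$|\mathbb Eee^\top|\le K\sqrt h+2\|X\|_2^2\le K\big(\sqrt h+h[\Delta]_h^2\big).$$
Dividing by $h$ proves the claim.

Item 5 needs a lemma. A finite-difference argument of the same kind appears in [17].

**Lemma A.1.** *For $0\le j<h$, we have $(h-j)a_j\le K\sqrt h\,[u]_h$.*

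*Proof.* We first show that every matrix $Y=Y\Pi_+$ and every integer $T\ge1$ satisfy
$$T^2|Y|^2\le K\sum_{i<T}(T-i)|YA^i|^2. \tag{A.5}$$
For $T<2n$, the term $i=0$ suffices. Otherwise pass to a Jordan basis. Each nonzero entry of $YA^i$ then has the form $\lambda^iq(i)$, with $|\lambda|\ge1$ and $\deg q<n$.

The $n$-th finite differences of $q$ vanish, so $|q(0)|^2\le K\sum_{l=1}^n|q(lp)|^2$ for every integer $p\ge1$. Sum this over $1\le p\le T/(2n)$. There are at least $T/(4n)$ such $p$. Each index $lp$ is at most $T/2$ and occurs at most $n$ times. This proves (A.5).

Apply (A.5) with $Y=\Lambda_u\Pi_+A^j$ and $T=h-j$, noting that $|\Lambda_u\Pi_+A^i|\le Ka_i$. By (A.2),
$$(h-j)|\Lambda_u\Pi_+A^j|\le K\sqrt h\,[u]_h .$$
This settles option (a). Under option (b), the term $\sigma_h^2a_0^2$ in (A.2) also gives $|\Lambda_u(I-\Pi_+)A^j|\le Ka_0\le Kh^{-1/2}[u]_h$. ∎

**Item 5.** Let $u=H_h^{-1}b$. Then $\|u\|_h^2=\langle b,u\rangle\le K\|u\|_h$, so $\|u\|_h\le K$.

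Put $X=\mathcal G_{F^*}(\Lambda_u\Pi x)$, so that $\|X\|_2^2\asymp h[u]_h^2$. This process is almost orthogonal to every $K$-fading process $S$. Indeed, expanding both in the $\omega_s$ and using Lemma A.1,
$$|\mathbb EX^\top S|\le K\!\!\sum_{0\le s\le i<t\le h}\!\!\gamma^{t-s}\gamma_0^{t-1-i}a_{i-s}\le K\sum_{j<h}\gamma^j(h-j)a_j\le K\sqrt h\,[u]_h. \tag{A.6}$$

Now test the equation $H_hu=b$ against $u'=[\Lambda_u\Pi\ \ 0]$. We have $\Lambda_{u'}\Pi=\Lambda_u\Pi$, and Lemma A.1 gives $|u'|=a_0\le Kh^{-1/2}[u]_h\le K$. By (A.1),
$$\tfrac h2\langle u',b\rangle=\mathbb E(X+S')^\top(X+S),$$
where $S=\mathcal G_{F^*}(u\zeta)$ is $K$-fading and $S'=\mathcal G_{F^*}(u'\zeta)$ is $K|u'|$-fading.

The left side and $\mathbb ES'^\top S$ are both at most $Kh|u'|\le K\sqrt h\,[u]_h$ in absolute value. The two cross terms obey (A.6). Hence $h[u]_h^2\le K\sqrt h\,[u]_h$, which is the claim. ∎

## Appendix B: Proofs of Propositions 1–3 and Theorem 1

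Constants $K$ do not depend on $\kappa$, and we enlarge $\kappa_0$ finitely many times. We work on $\mathcal E$. Thus each value used by a stencil has error at most $2/\sqrt M$ times the standard deviation of one evaluation.

### B.1 Proof of Proposition 1

Let $\tilde x_t$ be the estimate produced by the learned filters $\pi_t=[F_t\ B_t]$ without injection. Put $\tilde z_t=(\tilde x_t,y_t)$ and $\varepsilon_t=\|\tilde x_t-\hat x_t^\circ\|_2$. By orthogonality of the conditional mean, the objective of stage $t$ at $\xi=[F\ B]$ is
$$\phi(\xi)=\text{const}+\|\hat x_{t+1}^\circ-\xi\tilde z_t\|_2^2+\sigma_{t+1}^2|F+BC-A|^2 .$$
This is quadratic, so the stencil has no discretization error.

All filters involved have norm at most $\kappa$, so every mean cost is at most $(K\kappa)^{3\kappa^2}$. By (A.4), each standard deviation is at most $\sqrt2$ times the mean. Up to a constant shift, the fitted model is therefore within $K\kappa^2(K\kappa)^{3\kappa^2}e^{-\kappa^3/2}$ of $\phi$ on the ball $|\xi|\le\kappa$. For large $\kappa$, it follows that $\pi_t$ minimizes $\phi$ on this ball up to $e^{-\kappa^3/3}$.

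The sequence $\pi_t^\circ$ is bounded, so it lies in the ball. Comparing $\pi_t$ with $\pi_t^\circ$ gives
$$\varepsilon_{t+1}^2+\sigma_{t+1}^2|F_t+B_tC-A|^2\le K\varepsilon_t^2+e^{-\kappa^3/3}.$$
Since $\varepsilon_0=0$, the left side is at most $e^{-\kappa^3/4}$ for all $t<\kappa^2$.

Let $t=\kappa^2-1$, $u=\pi_t-\pi_t^\circ$ and $z_t^\circ=(\hat x_t^\circ,y_t)$. Then
$$\Lambda_u=F_t+B_tC-A,\qquad\|uz_t^\circ\|_2\le\varepsilon_{t+1}+\kappa\varepsilon_t .$$
As $t\to\infty$, the coefficients of $v_{t-n},\dots,v_t$ in $z_t^\circ$ converge to those in $z_t$. The argument for Theorem 2(1) thus gives, for large $\kappa$,
$$|u|\le K\big(\|uz_t^\circ\|_2+\sigma_{t+1}|\Lambda_u|\big)\le K\kappa e^{-\kappa^3/8}.$$
Also $|\pi_t^\circ-\pi^*|\le Ke^{-\kappa^2/K}$. The proposition follows from $\|\cdot\|_\kappa\le K^\kappa|\cdot|$. ∎

### B.2 Proof of Proposition 2

Write $\Delta=\pi-\pi^*$ and $\alpha=\|\Delta\|_h$. If $\alpha\le r_0$, integrating the Hessian bound of Theorem 2(3) gives
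$$|\langle\nabla f_h(\pi)-\nabla f_h(\pi^*)-H_h\Delta,u\rangle|\le K\alpha(\alpha+h^{-1/2})\|u\|_h. \tag{B.1}$$

**Lemma B.1.** *Suppose that $\mu^{-1}H_h\preceq\hat H\preceq\mu H_h$ and $\alpha+2r\sqrt\mu\le r_0$. Suppose also that all values in Newton$(h,r,M)$ have error at most $\eta$. Then the updated pair $(\pi^+,\hat H^+)$ satisfies*
$$\|H_h^{-1/2}\hat H^+H_h^{-1/2}-I\|\le\beta:=K\big[\alpha+h^{-1/2}+\mu^3(r^2+\eta/r^2)\big].$$
*If $\beta\le\frac12$, then $\hat G\succ0$ and*
$$\alpha^+:=\|\pi^+-\pi^*\|_h\le K\big[h^{-1/2}+\alpha\beta+\mu^2(r^2+\eta/r)\big].$$

*Proof.* All stencil points lie in the ball of radius $r_0$. There, the third and fourth derivatives of $\phi$ are bounded by $K\mu^{3/2}$ and $K\mu^2$. Taylor's theorem gives
$$|\hat g-\nabla\phi(0)|\le K(\mu^{3/2}r^2+\eta/r),\qquad\|\hat G-\nabla^2\phi(0)\|\le K(\mu^2r^2+\eta/r^2).$$
Passing to the metric of $H_h$ multiplies these errors by at most $\sqrt\mu$ and $\mu$, respectively. With Theorem 2(3), this proves the first claim.

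For the second claim, write
$$\hat H^+(\pi^+-\pi^*)=(\hat H^+-H_h)\Delta+\big(H_h\Delta-\nabla f_h(\pi)\big)+\big(\nabla f_h(\pi)-\hat H^{1/2}\hat g\big).$$
Measure the three terms in the norm dual to $\|\cdot\|_h$. The first is at most $\alpha\beta$. The second is at most $K(h^{-1/2}+\alpha\beta)$, by (B.1) and Theorem 2(3). The third is at most $K\mu^2(r^2+\eta/r)$. It remains to use $\hat H^+\succeq H_h/2$. ∎

In the first call, $h=\kappa$, $\alpha\le\kappa^{-1/2}$, $\mu\le K^\kappa$, $r=e^{-\kappa^2}$ and $\eta\le Ke^{-\kappa^3/2}$. Lemma B.1 gives $\beta,\alpha^+\le K\kappa^{-1/2}$. This is the proposition for $h=\kappa$.

Now let $h>\kappa$, and suppose that the call at horizon $h$ starts with
$$\alpha\le h^{-1/4},\qquad\tfrac12H_{h-1}\preceq\hat H\preceq2H_{h-1}. \tag{B.2}$$
By Theorem 2(1), we may take $\mu\le K$, so every probe is within $Kh^{-1/4}$ of $\pi^*$. Theorem 2(4) then gives $\eta\le K(\kappa h)^{-1/2}$. With $r=h^{-1/4}$, Lemma B.1 yields
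$$\beta\le K\kappa^{-1/4},\qquad\alpha^+\le K\big(h^{-1/2}+\kappa^{-1/4}h^{-1/4}\big)\le K(\kappa h)^{-1/4}.$$
These constants do not depend on $h$. For large $\kappa$, Theorem 2(1) shows that the conclusion at any horizon $h\ge\kappa$ implies (B.2) at $h+1$. This closes the induction. ∎

### B.3 Proof of Proposition 3

In both Newton calls of Phase III, we have $\mu\le2$, $r=N^{-1/4}$ and $\eta\le K/N$. The first call gives $\beta\le KN^{-1/4}$ and $\alpha^+\le KN^{-1/2}$. After the second call,
$$\|\Delta\|_N\le KN^{-1/2},\qquad\|H_N^{-1/2}\hat HH_N^{-1/2}-I\|\le KN^{-1/2}.$$
By Theorem 2(5), the directions $u_i=\hat H^{-1}b_i$ therefore satisfy
$$\|u_i-H_N^{-1}b_i\|_N\le KN^{-1/2},\qquad\|u_i\|_N\le K,\qquad[u_i]_N\le KN^{-1/2}. \tag{B.3}$$

*The quantity being estimated.* Theorem 2(3) and (B.3) give $|\langle\nabla f_N(\pi^*),u_i\rangle|\le K/N$. The first bound in (B.3) gives $|\langle H_N\Delta,u_i\rangle-\Delta_i|\le K/N$. With (B.1), we obtain
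$$|\langle\nabla f_N(\pi),u_i\rangle-\Delta_i|\le K/N .$$

*Bias.* Let $\psi(s)=f_N(\pi+su_i/\kappa)$. For large $\kappa$, Theorem 2(2) bounds $\psi$ by $K$ on the complex disc $|s|\le2$. Its Taylor polynomial of degree $k$ thus has error at most $K2^{-k}$ on $[-1,1]$. By (2),
$$\Big|\sum_jc_j\psi(s_j)-\psi'(0)\Big|\le Kk2^{-k}\le K/N .$$

*Variance.* Every probe has $[\Delta+s_ju_i/\kappa]_N\le KN^{-1/2}$. By Theorem 2(4), each evaluation has variance at most $K/N$. Hence
$$\operatorname{Var}\sum_jc_j\bar f_j\le\frac KN\sum_j\frac{c_j^2}{kN|c_j|}=\frac K{N^2}.$$
Since $\kappa\psi'(0)=\langle\nabla f_N(\pi),u_i\rangle$, these three estimates give $|D-\Delta|\le K\kappa/N$.

*The final update.* The vector $p=(I+\hat H/N)^{-1}D$ minimizes $N^2|p-D|^2+N\langle p,\hat Hp\rangle$. The value of this function at $\Delta$ is at most $K\kappa^2$. So $|p-D|\le K\kappa/N$ and $\|p\|_N\le K\kappa/\sqrt N$. Both claims follow from $\hat\pi-\pi^*=\Delta-p$. ∎

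### B.4 Proof of Theorem 1

By Chebyshev's inequality, a copy misses its mean by more than two standard deviations with probability at most $1/4$. By Hoeffding's inequality, a median of $l$ copies does so with conditional probability at most $e^{-l/8}$. RHN uses at most $3N$ stencils with at most $6d^2$ values each, and $d$ further medians. Hence $\mathbb P(\mathcal E)\ge1-\delta$.

On $\mathcal E$ the algorithm does not abort. Every Newton call above has $\beta\le\frac12$, and every probe in Phases II and III lies within Euclidean distance $K$ of $\pi^*$.

Using $\sum_j|c_j|=k$, the number of queries is at most an absolute constant times
$$d^2\big(\kappa^2e^{\kappa^3}+\kappa N\big)\log(dN/\delta)+dN\log^2N\,\log(d/\delta). \tag{B.4}$$
This gives the stated count.

Proposition 3 gives $|\hat\pi-\pi^*|\le K\epsilon/\kappa^2$. For large $\kappa$, this implies both the accuracy and the stability claims. Finally, on a trajectory without injection,
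$$\sum_{t=0}^N\big(\mathbb E|x_t-\hat x_t|^2-\operatorname{Tr}\Sigma_t\big)=\|\hat x-\hat x^\circ\|_2^2=\|g-\bar e\|_2^2 .$$
Removing the independent variable $\theta$ can only decrease $\|g\|_2$. By (A.3) and Proposition 3, the sum is at most $K+KN\|\hat\pi-\pi^*\|_N^2\le K\kappa^2\le N\epsilon$. ∎

## Appendix C: Proof of Theorem 3

In this appendix all constants are absolute, $\xi\sim\mathcal N(0,1)$, and $d_{\rm TV}$ is the total variation distance between laws. We begin with an elementary lemma.

**Lemma C.1.** *For all real $\alpha,\tau_0,\tau_1$,*
$$d_{\rm TV}\big((\xi+\alpha)^2,\ (\xi+\alpha)^2+\tau_1\xi+\tau_0\big)\le K\sqrt{|\tau_0|+|\tau_1|}.$$

*Proof.* We may assume that $\tau=|\tau_0|+|\tau_1|\in(0,1]$. The second variable equals $(\xi+\alpha+\tau_1/2)^2+\beta$, with $|\beta|\le\tau(1+|\alpha|)$. Removing the shift $\tau_1/2$ costs at most $\tau$. It remains to translate the density of $(\xi+\alpha)^2$ by $\beta$.

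The part of this density on $[0,\tau]$ has mass at most $\sqrt\tau$. At a point $u^2>\tau$, the density is the sum of the two functions $\varphi(u\mp\alpha)/(2u)$, where $\varphi$ is the standard normal density. Each has at most two critical points. Each is bounded by $K/(\sqrt\tau(1+|\alpha|))$, because $1+|\alpha|\le(1+|u\mp\alpha|)(1+u)$.

The variation of this second part therefore obeys the same bound. Translating it by $\beta$ changes it by at most $K|\beta|/(\sqrt\tau(1+|\alpha|))\le K\sqrt\tau$ in $L^1$. ∎

**The two hypotheses and item 1.** On the family (3), the Riccati equation gives
$$F^*+\frac1{F^*}=a+\frac1a+\frac1{aV},$$
so $F^*\in(\frac14,\frac12)$. Let $\lambda=200\epsilon$, and compare $V=1$ with $V=1+\lambda$. The right side changes by at least $\lambda/6$, and the left side is $15$-Lipschitz on this interval. For every $a$, the two values of $F^*$ thus differ by at least $\lambda/90>2\epsilon$.

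On the other hand, $\mathrm{KL}(\mathcal N(0,1)\,\|\,\mathcal N(0,1+\lambda))\le\lambda^2/4$. By the chain rule, $T$ simulated steps give divergence at most $T\lambda^2/4$. A successful algorithm separates the two hypotheses by total variation $0.8$, so Pinsker's inequality proves item 1.

For item 2, fix either hypothesis and draw $a$ uniformly from $[2,3]$. For a given query, (1) expresses the error vector as $e=q+g\in\mathbb R^{h+1}$. The offset $q_t=-F_{t-1}\cdots F_0$ depends only on the query, and $g$ is linear in $(x_0,w,v,\theta)$. The coefficient $p$ of $x_0$ in $g$ satisfies
$$p_0=1,\qquad p_{t+1}=F_tp_t+(a-F_t-B_t)a^t. \tag{C.1}$$
Given $a$, the vector $g$ is Gaussian with mean $p$ and covariance $\Gamma\succeq pp^\top$.

**Step 1: the algorithm cannot locate $a$ too precisely.** Fix $a$ and a query. Let $Y=\hat J-|q|^2$, and let $s$ be its standard deviation. By (A.4),
$$s^2=2|\Gamma|^2+4(q+p)^\top\Gamma(q+p),$$
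and the limits on queries give $1\le s\le R^{KR}$. Moreover,
$$\mathbb EY=\operatorname{Tr}\Gamma-|p|^2+2(q+p)^\top p .$$
Since $\Gamma\succeq pp^\top$, we get $|\mathbb EY|\le(\sqrt{h+1}+1)s$. Hence $\mathbb E|Y|\le2Rs$.

Next we bound the differential entropy $\operatorname{Ent}(Y)$ from below. Diagonalizing $\Gamma$ writes $Y$ as a constant plus at most $h+1$ independent terms of the form $Z=\varsigma(\xi+\alpha)^2$ with $\varsigma>0$. One of them has standard deviation $\varsigma\sqrt{2+4\alpha^2}\ge s/\sqrt{h+1}$. For this term, a change of variables gives
$$\operatorname{Ent}(Z)\ge\log\varsigma+\operatorname{Ent}(\xi)+\mathbb E\log|\xi+\alpha|\ge\log\big(\varsigma(1+|\alpha|)\big)-K .$$
Adding independent terms does not decrease entropy, so $\operatorname{Ent}(Y)\ge\log s-K\log R$.

Consider the fixed probability density
$$\nu(y)=\frac1{2(\mathrm e+|y|)\log^2(\mathrm e+|y|)} .$$
By Jensen's inequality,
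$$\mathrm{KL}(Y\,\|\,\nu)\le-\operatorname{Ent}(Y)+\log2+\log(\mathrm e+2Rs)+2\log\log(\mathrm e+2Rs)\le K\log R .$$

Let $\mathbb P$ be the joint law of $a$, the algorithm's randomness, and the answers. Let $\mathbb P_0$ be this law when each answer is replaced by $|q|^2$ plus an independent draw from $\nu$. The chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb P_0)\le KQ\log R$.

Call a query *close* if $|a-F_{h-1}-B_{h-1}|\le\eta$, and let $\mathcal C$ be the event that some query is close. Under $\mathbb P_0$ the queries are independent of $a$, so $\mathbb P_0(\mathcal C)\le2Q\eta$. Take $\eta=R^{-K_1Q}$ with $K_1$ large. The data-processing inequality then gives
$$\mathbb P(\mathcal C)\le\frac{KQ\log R+\log2}{\log(1/(2Q\eta))}\le\frac1{10}. \tag{C.2}$$

**Step 2: a query that is not close depends on few noise coordinates.** Let $k_0=\lceil K_2Q\log R\rceil$, with $K_2$ large compared to $K_1$. We construct a subspace $\mathcal U\subset\mathbb R^h$ of dimension at most $k_0$ that depends only on the query. Let $\hat J'$ be the answer when $v=(v_0,\dots,v_{h-1})$ is replaced by its orthogonal projection onto $\mathcal U$. We claim that, unless the query is close,
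$$d_{\rm TV}(\hat J,\hat J')\le\frac1{10Q}. \tag{C.3}$$

If $h\le k_0$, take $\mathcal U=\mathbb R^h$. Otherwise, (1) shows that the matrix mapping $v$ to $e$ is $\mathcal M=\mathcal D^{-1}\mathcal B$. Here $\|\mathcal B\|\le R$, and $\mathcal D$ is lower bidiagonal with unit diagonal and subdiagonal entries $-F_t$.

We have $\det\mathcal D=1$ and $\|\mathcal D\|\le2R$. If $j$ singular values of $\mathcal D$ are below $2^{-h/4}$, then $1\le2^{-jh/4}(2R)^{h+1}$, so $j\le8\log_2(2R)$. Hence at most $8\log_2(2R)$ singular values of $\mathcal M$ exceed $R2^{h/4}$. Let $\mathcal U$ be spanned by their right singular vectors and by $\mathcal M^\top q$.

Write $g=g'+r$, where $r$ is the image under $\mathcal M$ of the component of $v$ orthogonal to $\mathcal U$. Then $r$ is independent of $g'$, and
$$q^\top r=0,\qquad\|r\|_2\le R2^{h/4}\sqrt{2h}.$$

Let $\varrho^2$ be the largest eigenvalue of the covariance of $g'$, with unit eigenvector $b$. This covariance still dominates $pp^\top$. Since the query is not close, (C.1) gives
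$$\varrho\ge|p|\ge\frac{|p_h-F_{h-1}p_{h-1}|}{1+R}\ge\frac{\eta2^h}{4R}.$$
Thus $\iota:=\|r\|_2/\varrho\le6R^3\,2^{-3k_0/4}/\eta$.

Decompose $g'=\varrho\xi b+g''$, with $\xi$ independent of $(g'',r)$. Then $\|g''\|_2\le\varrho\sqrt{h+2}$. Conditionally on $(g'',r)$, the variable $\hat J'/\varrho^2$ is a constant plus $(\xi+\alpha)^2$ for some $\alpha$. Because $q^\top r=0$,
$$\frac{\hat J-\hat J'}{\varrho^2}=\tau_1\xi+\tau_0,\qquad\tau_1=\frac{2b^\top r}\varrho,\qquad\tau_0=\frac{2r^\top g''+|r|^2}{\varrho^2}.$$
Lemma C.1, Jensen's inequality and the Cauchy–Schwarz inequality now give
$$d_{\rm TV}(\hat J,\hat J')\le K\big(\sqrt R\,\iota+\iota^2\big)^{1/2}.$$
For large $K_2$, this proves (C.3).

**Step 3: testing $V$.** Define a modified simulator that answers close queries with $0$ and all other queries with $\hat J'$. Couple it maximally with the true simulator, one query at a time. By (C.2) and (C.3), the two transcripts differ with probability at most $0.2$. The algorithm therefore succeeds against the modified simulator with probability at least $0.7$, averaged over $a$, under each hypothesis.

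For each $a$, the two success events are disjoint. So the two joint laws of $(a,\hat\pi)$ under the modified simulator are at total variation distance at least $0.4$.

Given $a$ and the query, the modified answer is the same function of $(x_0,w,\theta)$ and of at most $k_0$ orthonormal coordinates of $v$ under both hypotheses. Only the law of these coordinates depends on $V$. By the chain rule, the divergence between the two joint laws is at most $Qk_0\lambda^2/4$. Pinsker's inequality gives $Qk_0\lambda^2\ge1$, and hence $KQ^2\epsilon^2\log R\ge1$. This proves item 2. ∎
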